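# An Elementary Proof of the Optimality Conditions for Distribution-free Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frey (2008) characterized the step-function confidence bands for a continuous distribution function that minimize a positively weighted sum of widths at a given coverage probability $\alpha\in(0,1)$. His proof of sufficiency rests on the Brunn-Minkowski Inequality, and his uniqueness results rest on its equality case. We give a self-contained proof that needs only calculus. A likelihood ratio comparison in one variable shows that each partial derivative of the log coverage probability is nondecreasing in the other bounds. Integrating this comparison along a single path shows that the log coverage probability lies below its tangent planes, which gives sufficiency. The same path gives Frey's uniqueness results, including uniqueness up to a common shift when the intervals for consecutive order statistics overlap.

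KEY WORDS: Likelihood ratio order; Log-concavity; Order statistics; Translation invariance

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a continuous distribution function $F$. The familiar distribution-free confidence bands for $F$, such as the Kolmogorov-Smirnov band and the band of Owen (1995), are constant between consecutive order statistics. Frey (2008) asked which band of this kind has the smallest weighted total width at a given coverage probability. His main result says that a band is optimal exactly when every bound buys coverage at the same rate per unit of weighted width, except that a bound already at 0 or 1 may have a higher rate.

The hard part is to show that this local condition implies global optimality. Frey writes the coverage probability as the volume of a convex body in $\mathbb R^n$ and applies the Brunn-Minkowski Inequality (see Gardner 2002). For uniqueness, he uses the equality case of that inequality and then examines which translates of the body come from bands. We know of no other published proof. One could shorten the sufficiency argument by quoting the log-concavity theorem of Prékopa (1973), but this only exchanges one general volume inequality for another, and log-concavity alone does not give uniqueness.

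In this paper, we use no volume inequality. The proof relies on two properties of the log coverage probability. It does not change when all bounds are shifted by the same amount, and its derivative in one bound does not decrease when other bounds are raised. One can travel from any band to any other by raising all bounds at unit speed and stopping each one at its target. Along this path, the two properties control every derivative by its value at the first band.

The ingredients have precedents. The closure properties of the likelihood ratio order that we use are standard in total positivity (Karlin 1968; for multivariate versions, Karlin and Rinott 1980). The principle that supermodularity and translation invariance imply concavity is due in general form to Marinacci and Montrucchio (2008), who extended ideas of Choquet and König, and the same pair of properties underlies L-convexity (Murota and Shioura 2004). Liang and Sagan (2024) combine a lattice inequality with a shift to prove log-concavity of order polynomials. Our necessity argument condenses Frey's exchange argument, and the reflection in Theorem 5 is also his. Our contribution is to apply these ideas to the coverage probability, obtaining a short direct proof that also handles equality. None of the cited results is assumed.

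In Section 2, we define the problem and differentiate the coverage probability. In Section 3, we prove the tangent inequality. In Section 4, we deduce the optimality conditions and the uniqueness results. Section 5 contains concluding remarks.

## 2 The Bands and the Optimality Criteria

Let $X_{(1)},\dots,X_{(n)}$ be the order statistics, with $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. The band $CB(a,b)$ has lower bound $a_i$ and upper bound $b_i$ between $X_{(i)}$ and $X_{(i+1)}$, where $a_0=0$ and $b_n=1$. We list the free bounds as
$$z=(z_1,\dots,z_{2n})=(a_1,b_0,a_2,b_1,\dots,a_n,b_{n-1})$$
and identify the band with $z$. Frey's class $V$ consists of the $z\in[0,1]^{2n}$ for which $a_1\le\dots\le a_n$, $b_0\le\dots\le b_{n-1}$, and $a_i\le b_{i-1}$ for all $i$.

For every $z\in\mathbb R^{2n}$, whether or not it lies in $V$, define
$$K(z)=\{u\in\mathbb R^n: u_1\le\dots\le u_n,\ a_i\le u_i\le b_{i-1}\text{ for all } i\},\qquad H(z)=n!\operatorname{vol}K(z).$$
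A band covers $F$ exactly when the vector of uniform order statistics $(F(X_{(1)}),\dots,F(X_{(n)}))$ lies in $K(z)$. Thus $H$ is the coverage probability on $V$. The widest band $z^*=(0,1,\dots,0,1)$ has $H(z^*)=1$.

Fix positive weights $w_0,\dots,w_n$ and a level $\alpha\in(0,1)$. The criterion is
$$W(z)=\sum_{i=0}^n w_i(b_i-a_i)=w_n+c\cdot z,\qquad c=(-w_1,w_0,-w_2,w_1,\dots,-w_n,w_{n-1}).$$
A band is *optimal* if it minimizes $W$ over $\{z\in V:H(z)=\alpha\}$.

To differentiate $H$, let $\chi_i$ be the indicator of the *$i$th interval* $[a_i,b_{i-1}]$. Set $f_1=g_n=1$ and
$$f_{i+1}(t)=\int_{-\infty}^t\chi_if_i,\qquad g_{i-1}(t)=\int_t^\infty\chi_ig_i. \tag{1}$$
Integrating out every coordinate except $u_i$ gives $H=n!\int\chi_if_ig_i$. The function $f_i$ involves only the intervals before the $i$th, and $g_i$ only those after it. By induction and dominated convergence, both are jointly continuous in $(t,z)$. Hence $H$ is continuous, and on the open set $D=\{H>0\}$ it has the continuous partial derivatives
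$$\frac{\partial H}{\partial a_i}=-n!\,f_i(a_i)g_i(a_i),\qquad \frac{\partial H}{\partial b_{i-1}}=n!\,f_i(b_{i-1})g_i(b_{i-1}). \tag{2}$$
These agree with Frey's one-sided derivatives within $V$ wherever the latter are defined.

A point $z$ lies in $D$ exactly when some $u$ satisfies all the inequalities defining $K(z)$ strictly. Taking componentwise minima or midpoints of two such vectors $u$ shows that $D$ is closed under the componentwise minimum $\wedge$ and under midpoints.

We write $L=\log H$ on $D$, $\partial_k=\partial/\partial z_k$, $\mathbf 1=(1,\dots,1)$, and $e_k$ for the $k$th unit vector. Adding $t\mathbf 1$ to $z$ only translates $K(z)$, so
$$L(z+t\mathbf 1)=L(z),\qquad \nabla L(z+t\mathbf 1)=\nabla L(z),\qquad \sum_k\partial_kL(z)=0. \tag{3}$$

## 3 A Tangent Inequality

We first compare two vectors of bounds that share a coordinate. Inequalities between vectors are componentwise.

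**Lemma 1.** *If $z,z'\in D$, $z\le z'$, and $z_k=z_k'$, then $\partial_kL(z)\le\partial_kL(z')$.*

**Proof of Lemma 1.** For nonnegative functions on $\mathbb R$, write $p\preceq q$ if
$$p(t)q(s)\le p(s)q(t)\quad\text{whenever } s\le t. \tag{4}$$
Two such relations can be multiplied together. They can also be integrated from either side. Indeed, if $p\preceq q$ are integrable, $P(t)=\int_{-\infty}^tp$, and $Q(t)=\int_{-\infty}^tq$, then for $s\le t$,
$$P(t)Q(s)-P(s)Q(t)=\int_{-\infty}^s\int_s^t\big[p(v)q(u)-p(u)q(v)\big]\,dv\,du\le0.$$
For the integrals from $t$ to $\infty$, the same identity holds with $s<u<t<v$ as the region of integration.

Let primes mark the quantities belonging to $z'$. Since $z\le z'$, we have $\chi_i\preceq\chi_i'$: if $s\le t$ and $\chi_i(t)\chi_i'(s)=1$, then $a_i'\le s\le t\le b_{i-1}$, so $s$ and $t$ lie in both intervals. Induction on (1) now gives $f_i\preceq f_i'$ and $g_i\preceq g_i'$. Therefore the probability densities
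$$p=n!\,\chi_if_ig_i/H(z),\qquad q=n!\,\chi_i'f_i'g_i'/H(z')$$
satisfy (4).

If the shared coordinate is $b_{i-1}$, put $t=b_{i-1}$ in (4) and integrate over $s\le t$ to get $p(b_{i-1})\le q(b_{i-1})$. If it is $a_i$, put $s=a_i$ and integrate over $t\ge s$ to get $-p(a_i)\le-q(a_i)$. By (2), this is the claim in each case. $\square$

The next theorem takes the place of the Brunn-Minkowski Inequality.

**Theorem 1.** *For all $y,z\in D$, we have $L(y)-L(z)\le\nabla L(z)\cdot(y-z)$.*

**Proof of Theorem 1.** Let $d=y-z$ and $m=\min_kd_k$, and consider the path
$$x(t)=y\wedge(z+t\mathbf 1),\qquad t\ge m,$$
which lies in $D$. It starts at $z+m\mathbf 1$. Its $k$th coordinate rises at unit speed until time $d_k$ and then stays at $y_k$. For $t\le d_k$, the points $x(t)\le z+t\mathbf 1$ share their $k$th coordinate, so Lemma 1 and (3) give $\partial_kL(x(t))\le\partial_kL(z)$. By the chain rule and (3),
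$$L(y)-L(z)=\sum_k\int_m^{d_k}\partial_kL(x(t))\,dt\le\sum_k(d_k-m)\,\partial_kL(z)=\nabla L(z)\cdot d. \tag{5}$$
$\square$

## 4 Optimality and Uniqueness Results

Throughout this section, the weights are positive and $\alpha\in(0,1)$. We begin with existence.

**Theorem 2.** *An optimal band exists.*

**Proof of Theorem 2.** The set $V$ is compact and convex, and the continuous function $H$ takes the values 0 and 1 on it. So $\{z\in V:H(z)=\alpha\}$ is nonempty and compact, and $W$ attains a minimum there. $\square$

We now prove the main theorem, which combines Theorems 4, 5, and 7 of Frey (2008).

**Theorem 3.** *Let $z\in V$ satisfy $H(z)=\alpha$. Then $z$ is optimal if and only if there is a constant $C>0$ such that, at $z$,*
$$\frac{\partial H}{\partial a_i}=-Cw_i\quad(1\le i\le n),\qquad \frac{\partial H}{\partial b_j}=Cw_j\quad(0\le j\le n-1),$$
*except that the equation for $a_1$ is replaced by $\partial H/\partial a_1\le-Cw_1$ if $a_1=0$, and the equation for $b_{n-1}$ is replaced by $\partial H/\partial b_{n-1}\ge Cw_{n-1}$ if $b_{n-1}=1$. Every optimal band has $a_1<\dots<a_n$ and $b_0<\dots<b_{n-1}$.*

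**Proof of Theorem 3.** Let $r_k=\partial_kH(z)/c_k$, which is nonnegative by (2). The stated conditions imply that
$$r_k\ge C\text{ for all }k,\text{ with equality whenever }z_k\ne z_k^*. \tag{6}$$
If (6) holds for some $C\ge0$, then every $y\in D\cap[0,1]^{2n}$ satisfies
$$\alpha\log\frac{H(y)}{\alpha}\le\nabla H(z)\cdot(y-z)\le C\,\big(W(y)-W(z)\big). \tag{7}$$
The first inequality is Theorem 1. The second says that $\sum_k(r_k-C)\,c_k(y_k-z_k)\le0$. It holds because $r_k\neq C$ only when $r_k>C$ and $z_k=z_k^*$, in which case $c_k(y_k-z_k)\le0$.

*Sufficiency.* If $C>0$ and $y\in V$ has $H(y)=\alpha$, then (7) gives $W(y)\ge W(z)$.

*Necessity.* Let $z$ be optimal, and let $C=r_l$ be the smallest of the ratios. If (6) fails, then $r_k>C$ and $z_k\ne z_k^*$ for some $k$. Choose $\theta>1$ with $\theta C<r_k$, and set
$$y=z+\epsilon\,(e_k/c_k-\theta e_l/c_l).$$
This moves $z_k$ toward $z_k^*$ and moves $z_l$ toward the other end of its interval, so $y\in[0,1]^{2n}$ for small $\epsilon>0$. It changes $W$ by $\epsilon(1-\theta)<0$ and changes $H$ by $\epsilon(r_k-\theta C)+o(\epsilon)>0$.

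In $y$, replace each $a_i$ by $\max(a_1,\dots,a_i)$ and each $b_j$ by $\min(b_j,\dots,b_{n-1})$. This leaves $K(y)$ unchanged, does not increase $W$, and produces a point of $V$. Then lower $b_0$ toward $a_1$ until $H$ falls to $\alpha$. The result contradicts the optimality of $z$, so (6) holds.

Taking $y=z^*$ in (7) makes the left side positive, so $C>0$. Hence no partial derivative of $H$ vanishes at $z$. By (1), $a_{i+1}\le a_i$ would give $f_{i+1}(a_{i+1})=0$, and $b_i\le b_{i-1}$ would give $g_i(b_{i-1})=0$. In view of (2), both sequences of bounds are therefore strictly increasing. So $z_k=z_k^*$ is possible only for $a_1$ and $b_{n-1}$, and (6) gives the stated conditions. $\square$

This completes the characterization. Uniqueness, which is the content of Frey's Theorems 8 and 9, comes from asking when (5) is an equality.

**Theorem 4.** *Let $z$ and $y$ both be optimal, and let $a_i,b_j$ denote the bounds of $z$. Then $K(y)$ is a translate of $K(z)$. If*
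$$a_{i+1}<b_{i-1}\quad\text{for } i=1,\dots,n-1, \tag{8}$$
*then $y=z+s\mathbf 1$ for some real $s$.*

**Proof of Theorem 4.** Both ends of (7) are zero, so equality holds in (5). Since the integrands are continuous,
$$\partial_kL(x(t))=\partial_kL(z)\quad\text{whenever } m<t<d_k. \tag{9}$$

Call $a_i$ and $b_{i-1}$ *linked*, and also call $a_{i+1}$ and $b_{i-1}$ linked if $a_{i+1}<b_{i-1}$. Near $z$, the derivative (2) in either of two linked bounds does not depend on the other. This is immediate for the first kind of pair. For the second kind, (1) shows that $g_i(b_{i-1})$ does not depend on $a_{i+1}$ and that $f_{i+1}(a_{i+1})$ does not depend on $b_{i-1}$. So if $z_k$ and $z_l$ are linked, then at $z$,
$$\partial_l\partial_kL=-\frac{\partial_kH\,\partial_lH}{H^2}>0,$$
because $\partial_kH$ and $\partial_lH$ are nonzero and of opposite signs by Theorem 3.

Suppose that $d_l<d_k$ for such a pair, and choose $t\in(d_l,d_k)$. For small $\epsilon>0$, we have $x(t)\le z+t\mathbf 1-\epsilon e_l$, with equality in coordinate $k$. Lemma 1 and (3) give
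$$\partial_kL(x(t))\le\partial_kL(z-\epsilon e_l)<\partial_kL(z),$$
contrary to (9). Thus linked bounds have equal displacements. In other words, the $i$th interval of $y$ is that of $z$ shifted by some $\tau_i$, and $\tau_i=\tau_{i+1}$ whenever $a_{i+1}<b_{i-1}$. Under (8), all the $\tau_i$ are equal.

In general, let $v\in K(y)$ and $u=v-\tau$. Then $a_i\le u_i\le b_{i-1}$ for all $i$. Also $u_i\le u_{i+1}$, because either $\tau_i=\tau_{i+1}$ or $u_i\le b_{i-1}\le a_{i+1}\le u_{i+1}$. So $K(y)\subset K(z)+\tau$, and exchanging $y$ and $z$ gives the reverse inclusion. $\square$

Frey's remaining theoretical results follow quickly. Call a band *symmetric* if $a_i+b_{n-i}=1$ for $i=1,\dots,n$.

**Corollary 1.** *Let $z$ be an optimal band satisfying (8). It is the only optimal band if $w_0\ne w_n$, or if $a_1=0$ and $b_{n-1}=1$. If it is symmetric, it is the only symmetric optimal band.*

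**Proof of Corollary 1.** A shift by $s\ne0$ changes $W$ by $s(w_0-w_n)$, leaves $[0,1]^{2n}$ if $a_1=0$ and $b_{n-1}=1$, and destroys symmetry. $\square$

**Theorem 5.** *If $w_i=w_{n-i}$ for all $i$, then some optimal band is symmetric.*

**Proof of Theorem 5.** Let $z$ be optimal, and let $z'\in V$ be its reflection, with $a_i'=1-b_{n-i}$ and $b_i'=1-a_{n-i}$. Reflection preserves $H$ and $W$. The midpoint $y=(z+z')/2$ is symmetric, lies in $V\cap D$, and has $W(y)=W(z)$. Adding the tangent inequalities at $y$ for the points $z$ and $z'$ gives $H(y)\ge\alpha$, while (7) gives $H(y)\le\alpha$. So $y$ is optimal. $\square$

## 5 Conclusions

The optimality conditions for Frey's bands follow from the one-variable comparison in Lemma 1 and the single integration in (5). Uniqueness follows from the same integration and the sign of one mixed derivative. Neither the Brunn-Minkowski Inequality nor its equality case is needed. The simplification comes from the special form of the problem, in which the constraints only place the coordinates in order and confine each to an interval. The argument makes no claim about general convex bodies.

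## References

[1] Frey, J. (2008). Optimal distribution-free confidence bands for a distribution function, *Journal of Statistical Planning and Inference*, **138**, 3086-3098. Theorem numbers follow the manuscript version.

[2] Gardner, R. J. (2002). The Brunn-Minkowski inequality, *Bulletin of the American Mathematical Society*, **39**, 355-405.

[3] Karlin, S. (1968). *Total Positivity*, Vol. I, Stanford: Stanford University Press.

[4] Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, *Journal of Multivariate Analysis*, **10**, 467-498.

[5] Liang, J. and Sagan, B. E. (2024). Log-concavity and log-convexity via distributive lattices, arXiv:2408.02782.

[6] Marinacci, M. and Montrucchio, L. (2008). On concavity and supermodularity, *Journal of Mathematical Analysis and Applications*, **344**, 642-654.

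[7] Murota, K. and Shioura, A. (2004). Fundamental properties of M-convex and L-convex functions in continuous variables, *IEICE Transactions on Fundamentals*, **E87-A**, 1042-1052.

[8] Owen, A. (1995). Nonparametric likelihood confidence bands for a distribution function, *Journal of the American Statistical Association*, **90**, 516-521.

[9] Prékopa, A. (1973). On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335-343.
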